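# On Cherry-Picking in Dataset Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dataset Inference* (DI) lets the owner of a private dataset show that a suspect model was derived from it. To do so, the owner must reveal some of her records. In the standard linear setting, with $m$ records and noise dimension $D$, order $m/D$ random records are needed to avoid false positives (FPs). This has been identified as a privacy obstacle to DI.

We ask what happens if the owner *chooses* which records to reveal after inspecting the suspect. Such cherry-picking is an obvious way to frame an independent model. We prove that a verifier can keep FPs under control against every choice, and that the necessary and sufficient disclosure then falls to order $\sqrt{m/(D\log 2D)}$.

For bounded $D$, we determine the optimal FP rate up to a constant factor. For growing $D$, we determine the optimal error trade-off exactly: with $k$ records and FP rate $\alpha$, the least false negative (FN) rate tends to $(1-\alpha)^{\exp\theta}$, where $\theta=\lim k\sqrt{2D\log D/m}$.

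For non-linear models with independent embeddings, we show that the disclosure cost is the reciprocal of a smoothed max-divergence. We also give a rule that is sound without distributional assumptions, and an efficient way to find the records.

## 1 Introduction

A trained model is valuable largely because of the data behind it. Dataset Inference (Maini et al., 2021) turns this into a method of ownership verification. A model derived from the victim's records tends to have larger prediction margins on them than on fresh data, and the victim demonstrates the difference by revealing $k$ of her $m$ records.

Szyller et al. (2023) examined how large $k$ must be. For linear models, they estimated the FP rate of DI as $1-\Phi(\sqrt{kD/(8m)})$. In their example with $D=10$, it is still $0.309$ after $10{,}000$ records are revealed. They concluded that DI may be unsuitable for sensitive data. Separately, they asked whether a malicious owner can induce FPs, and later work showed that she can (Liu et al., 2024; Huang et al., 2026).

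These two concerns meet in the question of *who picks the revealed records*. The estimate above assumes that they are picked without regard to the suspect. An owner who picks the records with the largest margins can make the usual test accuse an independent model. On the other hand, her choice depends on the whole dataset, so it carries information about the records that stay hidden.

In this work, we determine how much that information is worth. It is known that a few chosen elements can certify that a set is large (Goldwasser & Sipser, 1986; O'Donnell & Wimmer, 2007; Chaidos et al., 2024), and our verification rules build on this idea. Most of our effort goes into showing that no other rule does better, even one that sees the suspect's weights and the full revealed records.

Our contributions are as follows:

- For linear suspects with bounded $D$, **both errors can vanish once $k\gg\sqrt m$**, while no rule beats chance if $k\ll\sqrt m$. We find the optimal FP rate up to a constant factor (Theorem 3.1).
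- For growing $D$, we find the **exact optimal trade-off between FPs and FNs** (Theorem 3.2). The converse rests on an inequality for events with short certificates (Lemma 3.4).
- For non-linear suspects, we **characterise the disclosure cost** for every pair of embedding distributions on a finite set (Theorem 3.5). We also give a rule that is sound for arbitrary models and records (Theorem 3.6).
- We show that the owner can **find the records efficiently**, with arbitrarily small loss in the trade-off (Theorem 4.1).

## 2 Preliminaries

Logarithms are natural and $\Phi$ is the standard normal CDF, with density $\varphi$. All spaces are standard Borel and all rules are measurable. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and use the standard bounds
$$\mathrm{TV}\le H,\qquad H^2\le \mathrm{KL},\qquad H^2\Big(\bigotimes_i P_i,\bigotimes_i Q_i\Big)\le\sum_iH^2(P_i,Q_i).$$

### 2.1 Theoretical Framework

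**Setup.** We use the linear setting of Maini et al. (2021) and Szyller et al. (2023). A record has a uniform label $y\in\{\pm1\}$ and features $(yu,x_2)$, where $u$ is fixed and $x_2\sim N(0,\sigma^2I_D)$ is independent of $y$. Training on $m$ records gives weights $w_1=mu$ and $w_2=\sum_i y^{(i)}x_2^{(i)}$.

**Normalisation.** Put $z_i=y^{(i)}x_2^{(i)}/\sigma$, so that $z_1,\dots,z_m$ are i.i.d. $N(0,I_D)$. Identify a suspect with $a=w_2/(\sigma m)$. Its margin on record $i$ is $m\|u\|^2+\sigma^2m\langle a,z_i\rangle$. The two hypotheses are:

- *stolen*: $a=\bar z$, the mean of the victim's records;
- *independent*: $a\sim N(0,I_D/m)$, independently of her records.

In both cases, $a$ has the same law and the labels are independent of $(a,z_1,\dots,z_m)$. We may therefore treat the labels as public randomness. We write $\Gamma_a$ for the law of the records given $\bar z=a$. It is the law of $(G_i-\bar G+a)_{i\le m}$ for i.i.d. standard Gaussian vectors $G_i$.

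**Random disclosure.** If the $k$ revealed indices are fixed in advance, the KL divergence between the hypotheses is
$$I(a;z_1,\dots,z_k)=-\tfrac D2\log(1-k/m).$$
Hence no test beats chance when $k=o(m/D)$. For bounded $D$, the two errors cannot both vanish unless $k/m\to1$.

### 2.2 Ownership Verification with Chosen Records

The victim commits to her numbered records before the dispute, so she can reveal any of them but cannot alter them. Public coins $R$ are drawn independently of the records and the suspect. Knowing everything, she reveals the records in a set $J$ with $|J|\le k$.

A *$k$-record rule* decides whether to accept her claim from the suspect, $R$, $J$ and $(z_i)_{i\in J}$. An accepted set is a *certificate*. The error rates are
$$\alpha=\mathbb P[\text{some certificate exists}\mid\text{independent}],\qquad
\beta=\mathbb P[\text{no certificate exists}\mid\text{stolen}].$$
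Thus $\alpha$ accounts for every choice of a dishonest and computationally unbounded owner.

For a fixed suspect and fixed coins, the event that a certificate exists is a union of events that each depend on at most $k$ records. We call such an event *$k$-local*.

### 2.3 Two Basic Tools

The first tool is a weighted form of the random formulas of Talagrand (1996) and O'Donnell & Wimmer (2007). Fix a nonnegative score $g$, which may depend on the suspect, and an intensity $\lambda>0$. The coins assign an independent $\mathrm{Exp}(1)$ variable $E_{\mathbf i}$ to each tuple $\mathbf i\in[m]^k$. The *lottery of length $k$* accepts the records of $\mathbf i$ if
$$E_{\mathbf i}<\lambda m^{-k}g(z_{i_1})\cdots g(z_{i_k}).$$

**Lemma 2.1 (Lottery).** *Let $\bar g=\frac1m\sum_i g(z_i)$. Given the records and the suspect, the probability that no certificate exists is $\exp(-\lambda\bar g^{\,k})$.*

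*Proof.* The tuples fail independently, and their thresholds sum to $\lambda\bar g^{\,k}$. ∎

The second tool is a standard observation about certificates.

**Lemma 2.2 (Editing).** *Suppose that random datasets $X,Y$ satisfy $\mathbb P[Y_J=X_J\mid X]\ge p$ whenever $|J|\le k$. Then $\mathbb P[Y\in\mathcal E]\ge p\,\mathbb P[X\in\mathcal E]$ for every $k$-local event $\mathcal E$. In particular, if $Q\le e^\epsilon P$ as measures, then $Q^m(\mathcal E)\le e^{k\epsilon}P^m(\mathcal E)$.*

*Proof.* The first certificate of $X$ remains a certificate of $Y$ with probability at least $p$. For the second claim, write $P=e^{-\epsilon}Q+(1-e^{-\epsilon})W$ with $W$ a probability measure. Keep each record of $X\sim Q^m$ independently with probability $e^{-\epsilon}$, and otherwise redraw it from $W$. ∎

## 3 The Disclosure Cost of Dataset Inference

### 3.1 Linear Suspect Models

We begin with bounded noise dimension, which Szyller et al. (2023) argue is necessary for accuracy in the regime they study.

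**Theorem 3.1 (Bounded Noise Dimension).** *Fix $D\ge1$ and $\beta\in(0,1)$. Let $\alpha^*$ be the infimum FP rate of $k$-record rules with FN rate at most $\beta$, and let $\kappa=k/\sqrt m$.*

1. *If $\kappa\to0$, then $\alpha^*\to1-\beta$.*
2. *There are $c_0,c_1,c_2>0$, depending only on $D$ and $\beta$, such that for $2\sqrt m\le k\le c_0m$,*
$$c_1\Big(\frac{\sqrt{\log\kappa}}{\kappa}\Big)^D\le\alpha^*\le c_2\Big(\frac{\sqrt{\log\kappa}}{\kappa}\Big)^D.$$

The proof is in Appendix B. For large $m$, revealing $m^{0.51}$ chosen records is therefore more conclusive than revealing a random $99\%$ of the dataset.

When the noise dimension grows, we can identify the entire optimal curve.

**Theorem 3.2 (Exact Trade-off between FPs and FNs).** *Suppose that $k\ge1$, $D\to\infty$ and*
$$k\sqrt{\frac{2D\log D}{m}}\to\theta\in[0,\infty).$$
*For every $\alpha\in(0,1)$, the infimum FN rate of $k$-record rules with FP rate at most $\alpha$ tends to*
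$$(1-\alpha)^{\exp\theta}.$$
*This limit is approached by rules that use only whether each revealed margin exceeds a threshold.*

**Corollary 3.3 (Number of Revealed Records).** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $k^*$ be the least $k$ for which these error rates are achievable. If $m\to\infty$ and $D\log D=o(m)$, then $k^*=\Theta\big(\sqrt{m/(D\log 2D)}\big)$. If also $D\to\infty$, then*
$$k^*\sim\log\!\Big(\frac{\log\beta}{\log(1-\alpha)}\Big)\sqrt{\frac{m}{2D\log D}}.$$

*Proof.* The second claim follows by solving $\beta=(1-\alpha)^{\exp\theta}$. For the first, every sequence of instances has a subsequence on which $D$ is constant or tends to infinity. Apply Theorem 3.1 or Theorem 3.2 to it. ∎

The rule behind Theorem 3.2 is a lottery among records whose margins are nearly $\sqrt{2\log D}$ standard deviations above the mean. Further into the tail, theft causes a larger relative increase in the number of records. Beyond this point, however, that number is too noisy to be useful.

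Lemma 2.2 gives the right order for the converse, but not the curve. For that we need the following inequality, which says that the probability of having no certificate cannot fall appreciably faster than it does in the lottery. The random ordering in its proof is due to Paturi et al. (1997), and was used by Scheder & Tan (2013) to bound the sensitivity of Boolean formulas.

**Lemma 3.4 (Optimality of the Lottery).** *Let $Q\le e^\epsilon P$ be probability measures with $\mathrm{TV}(P,Q)\le\tau$. If $A$ is the complement of a $k$-local event, then*
$$Q^m(A)\ge P^m(A)^{\exp(k\epsilon)}-k\tau e^{k\epsilon}.$$

*Proof.* We may assume $P^m(A)>0$. Put $\Delta=Q-P$, $P_s=P+s\Delta$ and $q(s)=P_s^m(A)$. The polynomial $q$ is positive on $[0,1)$. Rearranging $\Delta\le(e^\epsilon-1)(P_s-s\Delta)$ gives
$$\Delta\le c(s)P_s,\qquad c(s)=\frac{e^\epsilon-1}{1+s(e^\epsilon-1)},\qquad\int_0^1c=\epsilon.$$

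Fix $s<1$ and take expectations under $P_s^m$. If some certificate avoids index $i$, let $B_i=\emptyset$. Otherwise, let $B_i$ be the set of values of record $i$ that create a certificate. This set depends only on the other records. Put $b_i=P_s(B_i)$. Differentiating one factor at a time,
$$-q'(s)=\sum_i\mathbb E\,\Delta(B_i).$$
Since $\Delta(B_i)$ is at most both $c(s)b_i$ and $\tau$, it is at most $c(s)b_i(1-b_i)+\tau b_i$.

Now $\mathbb E b_i$ is the probability that certificates exist and all of them contain $i$. At most $k$ indices can have this property, so $\sum_i\mathbb Eb_i\le k$. Also $\mathbb E[b_i(1-b_i)]=\mathbb E[b_i\mathbf 1_A]$. Therefore
$$-q'\le cq\sum_i\mathbb E[b_i\mid A]+k\tau.\tag{1}$$

Fix an ordering of $[m]$. Let $B_i^<$ be the set of values of record $i$ that complete a certificate consisting of $i$ and earlier indices. Given $A$ and the earlier records, record $i$ avoids $B_i^<$. Its conditional law thus has KL divergence at least $-\log(1-P_s(B_i^<))\ge P_s(B_i^<)$ from $P_s$. By the chain rule,
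$$\log\frac1q=\mathrm{KL}\big(P_s^m(\cdot\mid A)\,\big\|\,P_s^m\big)\ge\sum_i\mathbb E[P_s(B_i^<)\mid A].$$
Each value in $B_i$ completes some certificate containing $i$. Under a uniformly random ordering, $i$ comes last in that certificate with probability at least $1/k$. Averaging over orderings gives $\sum_i\mathbb E[b_i\mid A]\le k\log(1/q)$. With (1),
$$q'+kcq\log(1/q)\ge-k\tau.$$

Finally, put $U(s)=\exp(k\int_s^1c)\in[1,e^{k\epsilon}]$. Then
$$(q^U)'=Uq^{U-1}\big(q'+kcq\log(1/q)\big)\ge-k\tau e^{k\epsilon}.$$
Integrating over $[0,1]$ proves the lemma. ∎

*Proof of Theorem 3.2.* Put $\mu=\sqrt{D/m}$. The hypotheses give $k\mu\to0$, and hence $\mu\to0$. With probability tending to one,
$$\big|\,\|a\|/\mu-1\big|\le D^{-1/4}.\tag{2}$$

**Achievability.** Fix $\gamma\in(0,1)$. Let $t=\gamma\sqrt{2\log D}$ and $p_0=1-\Phi(t)=D^{-\gamma^2+o(1)}$. Run the lottery with
$$g(z)=p_0^{-1}\mathbf 1\{\langle a,z\rangle>t\|a\|\},\qquad\lambda=-\log(1-\gamma\alpha).$$
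We have $k^2/(mp_0)=O(1/(p_0D\log D))\to0$. A binomial variable with $m$ trials and success probability at least $p_0$ therefore has relative fluctuation $o_{\mathbb P}(1/k)$. For an independent suspect, this gives $\bar g^{\,k}\to1$ in probability. By Lemma 2.1, the FP rate tends to $\gamma\alpha<\alpha$.

For a stolen suspect, given $a$, the values $\langle a,z_i\rangle/\|a\|$ have the joint law of $G_i-\bar G+\|a\|$, with $G_i$ i.i.d. $N(0,1)$. Since $\bar G=o_{\mathbb P}(\mu)$, with probability tending to one they are all at least $G_i+\gamma\mu$. Put $p_1=1-\Phi(t-\gamma\mu)$. The bound $\varphi(x)/(1-\Phi(x))\ge x$ gives
$$k\log(p_1/p_0)\ge k\gamma\mu(t-\gamma\mu)\to\gamma^2\theta.$$
Hence $\bar g^{\,k}\ge e^{\gamma^2\theta}-o_{\mathbb P}(1)$, and the FN rate is at most $(1-\gamma\alpha)^{\exp(\gamma^2\theta)}+o(1)$. Let $\gamma\to1$.

**Converse.** Fix any rule, its coins, and a suspect satisfying (2). Let $A$ be the event that no certificate exists. Put $P=N(0,I_D)$ and $Q=N(a,I_D)$. All error terms below are uniform in these choices.

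The records of a stolen model have law $\Gamma_a$, which is not a product. Lemma B.2 removes this dependence:
$$\Gamma_a(A)\ge Q^m(A)-o(1).\tag{3}$$

Next we truncate the likelihood ratio. Put $\rho=\|a\|$, $t=\sqrt{2\log D}$ and $G=\langle a,z\rangle/\rho-\rho$. Under $Q$, the variable $G$ is standard normal, and $dQ/dP=e^{\rho G+\rho^2/2}$. Define
$$dQ'=Z^{-1}e^{-\rho(G-t)_+}\,dQ,$$
where the normalising constant satisfies $1-\rho\le Z\le1$. Then $Q'\le e^\epsilon P$ with $\epsilon=\rho t+\rho^2/2-\log Z$, and $k\epsilon\to\theta$. Moreover,
$$\mathrm{TV}(P,Q')\le\mathrm{TV}(P,Q)+1-Z\le2\rho=o(1/k).$$

With $\psi=e^{-\rho(G-t)_+/2}$ and norms in $L^2(Q)$,
$$H^2(Q,Q')=\Big\|1-\frac{\psi}{\|\psi\|}\Big\|^2\le4\|1-\psi\|^2\le\rho^2\,\mathbb E(G-t)_+^2\le\frac{2\rho^2\varphi(t)}{t^3}.$$
Since $\varphi(t)\le1/D$, this is $o(1/m)$, so $\mathrm{TV}(Q^m,Q'^m)\to0$. Lemma 3.4, applied to $P$ and $Q'$, and (3) now give
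$$\Gamma_a(A)\ge P^m(A)^{\exp\theta}-o(1).$$

Average over $a$ and the coins. The left side averages to the FN rate, and $P^m(A)$ averages to at least $1-\alpha$. Jensen's inequality completes the proof. ∎

### 3.2 Non-linear Suspect Models

#### 3.2.1 Independent Embeddings

For non-linear suspects, DI reduces each record to an embedding and treats the embeddings as independent samples. We first adopt this idealisation. The embeddings take values in a finite set, and are i.i.d. from a known law $P$ for an independent suspect and from a known law $Q$ for a stolen one. The verifier sees only the revealed embeddings, their indices and the coins.

For $r>0$, define the smoothed max-divergence
$$\epsilon_r=\inf\Big\{\epsilon\ge0:\ Q'\le e^\epsilon P'\text{ for some }P',Q'\text{ with }H^2(P,P')\le\tfrac rm,\ H^2(Q,Q')\le\tfrac rm\Big\},$$
where $P'$ and $Q'$ range over probability distributions.

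**Theorem 3.5 (Disclosure Cost for General Embeddings).** *For all $P,Q,m$, the least number $k^*$ of chosen records for which both error rates can be made at most $1/10$ satisfies*
$$\frac{0.8}{\epsilon_{1/25}}\le k^*\le\Big\lceil\frac5{\epsilon_3}\Big\rceil,$$
*where $1/0=\infty$.*

The two sides agree up to constant factors in $k$ and $m$.

*Proof.* **Upper bound.** Let $0\le\epsilon<\epsilon_3$, and let $\mathcal P,\mathcal Q$ be the two Hellinger balls for $r=3$. The set $\{Q'-e^\epsilon P':P'\in\mathcal P,\ Q'\in\mathcal Q\}$ is compact, convex and disjoint from the nonpositive orthant. Strict separation gives $g\ge0$ with $\min_{\mathcal Q}\mathbb E_{Q'}g>e^\epsilon\max_{\mathcal P}\mathbb E_{P'}g$. Rescale $g$ so that
$$\max_{\mathcal P}\mathbb E_{P'}g<1,\qquad\min_{\mathcal Q}\mathbb E_{Q'}g>e^\epsilon.$$

The Chernoff bound states that
$$P^m[\bar g\ge1]\le\exp\big(-m\inf\{\mathrm{KL}(P'\|P):\mathbb E_{P'}g\ge1\}\big).$$
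Every $P'$ in this infimum lies outside $\mathcal P$, and $\mathrm{KL}\ge H^2$. Thus $P^m[\bar g\ge1]\le e^{-3}$. Likewise $Q^m[\bar g\le e^\epsilon]\le e^{-3}$.

The lottery with $\lambda=-\log0.95$ therefore has FP rate at most $0.05+e^{-3}<0.1$. Its FN rate is at most $0.95^{\exp(k\epsilon)}+e^{-3}$, which is below $0.1$ once $k\epsilon\ge4.1$. Such an $\epsilon$ exists when $k\epsilon_3\ge5$.

**Lower bound.** Let $\epsilon>\epsilon_{1/25}$, with corresponding $P',Q'$. Their $m$-fold products are within total variation $1/5$ of $P^m$ and $Q^m$. By Lemma 2.2, a rule with both error rates at most $0.1$ satisfies $0.9-0.2\le e^{k\epsilon}(0.1+0.2)$. Hence $k\epsilon\ge\log(7/3)>0.8$. ∎

For fixed $Q$ and fixed $P$ of full support, $\epsilon_r\to\log\max_z Q(z)/P(z)$ as $m\to\infty$. Random disclosure instead costs order $1/H^2(P,Q)$. Table 1 compares the two. Choosing helps most when theft makes some embeddings much more frequent.

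*Table 1: Order of the number of revealed records, for binary embeddings and large $m$.*

| Frequency if independent | Frequency if stolen | Random records | Chosen records |
|---|---|---|---|
| $1/2$ | $(1+\delta)/2$ | $1/\delta^2$ | $1/\delta$ |
| $\delta$ | $2\delta$ | $1/\delta$ | $1$ |
| $\delta$ | $0$ | $1/\delta$ | $1/\delta$ |

#### 3.2.2 Arbitrary Models and Records

A dishonest owner might also craft her dataset before committing to it. The known remedy is to randomise membership (Steinke et al., 2023; Huang et al., 2024), and it combines directly with the lottery.

The owner commits to $m$ arbitrary *pairs* of records and to a comparison $d(f,x,x')\in[-1,1]$ that is antisymmetric in $x,x'$. An example is the sign of the difference of their margins under the suspect $f$. Trusted fair coins then select one record of each pair for training, and the other is withheld. Revealing a pair also reveals its coin. Put $d_i=d(f,x_i^{\rm in},x_i^{\rm out})$, and let $\bar d$ be the mean over all pairs.

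**Theorem 3.6 (Distribution-free Verification).** *Run the lottery on pairs with scores $1+d_i$ and intensity $\lambda=\alpha e^{-k^2/(2m)}$. If the suspect is independent of the membership coins given the commitment, the FP rate is at most $\alpha$. For every suspect, the probability given $\bar d$ that no certificate exists is*
$$\exp\big(-\alpha e^{-k^2/(2m)}(1+\bar d)^k\big).$$

*Proof.* The formula is Lemma 2.1. Given an independent suspect and the commitment, the $d_i$ are independent, symmetric and bounded by one. The FP rate is therefore at most
$$\lambda\,\mathbb E(1+\bar d)^k\le\lambda\,\mathbb Ee^{k\bar d}\le\lambda e^{k^2/(2m)}=\alpha.\qquad∎$$

For example, take $m=25{,}000$ pairs and a suspect that prefers the training record in $52.5\%$ of them, so that $\bar d=0.05$. Then $k=133$ chosen pairs make both error rates at most $1\%$. By the normal approximation, a sign test needs about $7{,}300$ random pairs.

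## 4 Towards Efficient Verification

The lottery has $m^k$ tickets. To make it searchable, we arrange the tuples in random trees, following the Telescope construction of Chaidos et al. (2024). We keep the trees slightly subcritical, which preserves the constant in Theorem 3.2.

**Theorem 4.1 (Efficient Lottery).** *Let $0\le g\le B$, $\lambda>0$, $T\ge0$ and $L>1$, and put $\eta=(1+\log L)/L$. There is a $k$-record rule under which no certificate exists with probability $e^{-\Lambda(\bar g)}$. Here $\Lambda$ is nondecreasing, $\Lambda(1)=\lambda$, and*
$$\frac{d\log\Lambda(v)}{d\log v}\le k\quad(v>0),\qquad\frac{d\log\Lambda(v)}{d\log v}\ge(1-\eta)k\quad(0<v\le e^{T/k}).$$
*The owner finds a certificate, or learns that none exists, with at most $\lambda e^{L+T}Bk(k+1)$ evaluations of $g$ in expectation.*

*Proof.* Put $\nu=e^{-(L+T)/k}$. The coins define a forest with $\mathrm{Poisson}(N)$ roots, in which every node has $\mathrm{Poisson}(\nu B)$ children. Each child carries a uniform index $i$ and a uniform mark in $[0,B]$, and is *open* if its mark is below $g(z_i)$. A certificate consists of the records on a path of $k$ open nodes below a root.

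Given the records, each node has $\mathrm{Poisson}(x)$ open children, where $x=\nu\bar g$. The probability $s_j(x)$ of an open path of length $j$ below a node satisfies $s_0=1$ and $s_{j+1}=1-e^{-xs_j}$. Thus $\Lambda(v)=Ns_k(\nu v)$, and we set $N=\lambda/s_k(\nu)$.

For $x\le1$, the inequalities $y/(1+y)\le1-e^{-y}\le y/(1+y/2)$ give, by induction,
$$\frac{x^j}{j+1}\le s_j\le\frac2{j+2}.$$
In particular, $N\le\lambda(k+1)e^{L+T}$.

Put $y_j=xs_j$. Differentiating the recursion gives
$$\frac{d\log s_k}{d\log x}=\sum_{j=0}^{k-1}\prod_{l=j}^{k-1}\frac{y_l}{e^{y_l}-1}\le k.$$
Each factor is at least $1-y_l/2$, and $y_{l+1}\le xy_l$. For $x\le e^{-L/k}$, the $j$th product is therefore at least
$$1-\frac{xs_j}{2(1-x)}\ge1-\frac{k}{L(j+2)}.$$
It is also nonnegative. The sum is hence at least $k-\int_0^k\min\{1,k/(Ly)\}\,dy=(1-\eta)k$.

The owner searches depth first. When she seeks a path of length $j+1$ below a node, each open child she tries succeeds with probability $s_j$, and she stops at the first success. She therefore tries $s_{j+1}/s_j\le1$ children in expectation. By induction, she expands at most $k$ nodes per root in expectation. Each expansion costs at most $B$ evaluations on average, for a total of at most $NkB$. ∎

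Taking $T=\theta+1$ and a large constant $L$, this rule comes arbitrarily close to the curve of Theorem 3.2, using $O(k^2/p_0)=o(m)$ margin evaluations. With $T=0$ and $L=6$, it gives the upper bound of Theorem 3.1 using $O(k^2)$ evaluations. In Theorem 3.6, it at most doubles the FP bound, because $\Lambda(v)\le\lambda(1+v^k)$.

## 5 Discussion

**Interaction.** Further communication does not change the order of the disclosure cost. Allow arbitrary messages, provided that at most $k$ committed records are opened. Lemma 2.2 still holds for the owner's best acceptance probability. Indeed, an owner holding $Y$ can sample $X$ from its conditional law and follow the strategy for $X$, and the two runs agree whenever the opened records agree.

This is the only property of rules used in Lemma B.2 and in the lower bounds of Theorems 3.1 and 3.5. In Theorem 3.2, using Lemma 2.2 in place of Lemma 3.4 gives $1-\beta\le e^\theta\alpha+o(1)$. The order in Corollary 3.3 is therefore unchanged.

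**Access to the suspect.** The owner evaluates the suspect on more records than she reveals. This is harmless if she can run it locally, as with published weights or an on-device model. A linear suspect that returns scores can also be reconstructed from queries unrelated to her data. If she can only send records to the adversary's API, the savings apply to what the judge and the public see, but not to what the adversary sees.

**Other forms of evidence.** Our lower bounds concern verifiers whose only authenticated evidence from the victim is the revealed records. They do not cover zero-knowledge proofs about the commitment, or a time-stamped copy of her model.

**Evasion.** Section 3.1 considers a stolen model obtained by the standard training rule, as in the analysis of Szyller et al. (2023). Theorem 3.6 applies to any adversary, but it needs a positive gap $\bar d$. Choosing records does not restore a gap that the adversary has removed.

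## 6 Conclusion

The large disclosure previously associated with DI comes from revealing records at random. If the owner chooses them and the verifier accounts for her choice, order $\sqrt{m/(D\log 2D)}$ records are necessary and sufficient in the linear setting. For growing noise dimension, a lottery among high-margin records is asymptotically optimal at every fixed FP rate. We leave open the sharp constant for bounded $D$, and the evaluation of these rules on deep networks.

## A Related Work

**Ownership verification.** Maini et al. (2021) and Szyller et al. (2023) analyse records selected without regard to the suspect. Liu et al. (2024) and Huang et al. (2026) show how a claimant's freedom to choose inputs enables false claims. We allow the choice of revealed records and optimise the verifier against it.

**Short certificates.** The closest protocols are the approximate lower bound arguments of Chaidos et al. (2024). They certify that a set has large size or total weight, with nearly optimal proof length. Their work and the approximation of majority by O'Donnell & Wimmer (2007) already exhibit the saving from $1/\delta^2$ to $1/\delta$ in the first row of Table 1. In those problems, the quantity to be certified is given. Here it must be chosen, and our lower bounds cover all rules, including those that certify no count or sum.

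**Sensitivity of formulas.** A $k$-local event is the analogue of a DNF of width $k$ over a general alphabet. Scheder & Tan (2013) determined the largest average sensitivity of such formulas at each density on the uniform Boolean cube, and treated the monotone case. Lemma 3.4 uses the same random-ordering idea to compare two arbitrary product measures, without assuming monotonicity.

**Constrained testing.** Persuasion with limited verifiable evidence is studied by Glazer & Rubinstein (2004). Di Tillio et al. (2021) ask when the largest observations are more informative than random ones. Theorem 3.5 is in the spirit of Canonne et al. (2019), who characterise differentially private testing through truncated likelihood ratios.

## B Proofs for Linear Suspect Models

We first show that a small change in the mean of the dataset can be imitated by editing few records.

**Lemma B.1 (Sparse Shifts).** *Let $1\le n\le m$, $h\in\mathbb R^D$ and $s=m^2\|h\|^2/n^2$. Draw a dataset from $\Gamma_a$, and add $mh/n$ to each record in a uniformly random set of $n$ indices. The resulting law is within total variation*
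$$\zeta=\tfrac12\Big(\exp\big(\tfrac{n^2}m(e^s-1-s)\big)-1\Big)^{1/2}$$
*of $\Gamma_{a+h}$. Consequently, every $k$-local event satisfies*
$$\Gamma_{a+h}(\mathcal E)\ge\Gamma_a(\mathcal E)-kn/m-\zeta.\tag{4}$$
*If $n^2/m\to\infty$, then $\zeta\to0$ uniformly over $\|h\|\le M/\sqrt m$, for every fixed $M$.*

*Proof.* The edited dataset has mean $a+h$. Given the edited set $I$, its centred part is a standard Gaussian on the subspace of datasets with mean zero, translated by
$$\delta_I=\big((\mathbf 1\{i\in I\}-n/m)\,mh/n\big)_{i\le m}.$$
For an independent copy $I'$, we have $\langle\delta_I,\delta_{I'}\rangle=s(|I\cap I'|-n^2/m)$. The $\chi^2$-divergence from $\Gamma_{a+h}$ therefore satisfies
$$1+\chi^2=\mathbb Ee^{s(|I\cap I'|-n^2/m)}\le e^{-sn^2/m}\Big(1+\frac nm(e^s-1)\Big)^n\le\exp\Big(\frac{n^2}m(e^s-1-s)\Big).$$
Here we used that a hypergeometric moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4).

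Now $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ gives the first claim, and Lemma 2.2 gives (4). For the last claim, $s\to0$ and $n^2s^2/m\le M^4m/n^2\to0$. ∎

**Proof of Theorem 3.1.** Fix a rule. Let $F_a(a')$ be the probability that a certificate against suspect $a$ exists when the records have law $\Gamma_{a'}$. For independent $a,a'\sim N(0,I_D/m)$, the FP rate is $\mathbb EF_a(a')$. The FN constraint is $\mathbb EF_a(a)\ge p:=1-\beta$.

*Part 1.* Take $n=\lceil\sqrt{m/\kappa}\rceil$, so that $n^2/m\to\infty$ and $kn/m\to0$. Since $\sqrt m\|a-a'\|$ is bounded in probability, (4) gives $\mathbb EF_a(a')\ge p-o(1)$. A rule that accepts with probability $p$ regardless of the data attains $p$.

*Part 2, lower bound.* Put $\delta=c_0=p/16$ and $n=\lfloor\delta m/k\rfloor\ge\delta m/(2k)$. Let $\rho=(n/m)\sqrt{2\log\kappa}$. For $\|h\|\le\rho$, we have $n^2e^s/m\le\delta^2$, and hence $\zeta\le\delta$. By (4),
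$$F_a(a+h)\ge F_a(a)-2\delta.$$
Note also that $\delta\sqrt{2\log\kappa}/(2\kappa)\le\sqrt m\rho\le1$.

Choose $M$ with $\mathbb P[\sqrt m\|a\|>M]\le p/4$. Whenever $\sqrt m\|a\|\le M$, the probability that $\|a'-a\|\le\rho$ is at least $c(\sqrt m\rho)^D$, where $c>0$ depends only on $M$ and $D$. Therefore
$$\mathbb EF_a(a')\ge c(\sqrt m\rho)^D\,(p-p/4-2\delta),$$
which is the required bound.

*Part 2, upper bound.* By enlarging $c_2$, we may assume that $\kappa$ exceeds any given constant. Since $k\ge\kappa^2$, the length $l=\lfloor k/(2D)\rfloor$ is then at least $k/(4D)$. Put $t=2\sqrt{\log\kappa}$, let $\psi$ clip a real number to $[-t,t]$, and let $M_j=\frac1m\sum_i\psi(z_{ij})$.

The rule rejects if $\|a\|_\infty>t/2$. Otherwise, it requires a winning tuple in each of $2D$ independent lotteries of length $l$ and intensity $\lambda=2\log(6D/\beta)$. Their scores and mean scores are
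$$g_{j,\pm}(z_i)=\frac{t\pm\psi(z_{ij})}{t\pm a_j}\in[0,4],\qquad\bar g_{j,\pm}=1\pm\frac{M_j-a_j}{t\pm a_j}.$$

For a stolen suspect, $M_j-a_j$ is a mean of i.i.d. centred variables. With $G\sim N(0,1)$,
$$\mathbb E(M_j-a_j)^2=\frac1m\mathbb E(|G|-t)_+^2\le\frac{e^{-t^2/2}}m=\frac1{k^2}.$$
Put $b=\sqrt{3D/\beta}$. For large $\kappa$, with probability at least $1-2\beta/3$, we have both $\|a\|_\infty\le t/2$ and $\max_j|M_j-a_j|\le b/k$. In that case every $\bar g_{j,\pm}^{\,l}$ is at least $1-2b/t\ge1/2$. The FN rate is thus at most $2\beta/3+2De^{-\lambda/2}=\beta$.

For an independent suspect, condition on $a$ with $\|a\|_\infty\le t/2$. For each $j$, one of the two mean scores is at most $1-|M_j-a_j|/(2t)$. Given the records, both lotteries therefore have a winner with probability at most $\lambda\exp(-l|M_j-a_j|/(2t))$.

The variance of $\psi(G)$ is bounded below and its third absolute moment is bounded above. The Berry–Esseen theorem gives
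$$\mathbb P[|M_j-a_j|\le x]=O(x\sqrt m+1/\sqrt m),$$
uniformly in $a_j$ and $x\ge0$. Integrating this bound and using $\kappa\le\sqrt m$,
$$\mathbb E\exp\Big(-\frac{l|M_j-a_j|}{2t}\Big)=O\Big(\frac{t\sqrt m}l+\frac1{\sqrt m}\Big)=O(t/\kappa).$$
The $M_j$ are independent, so the FP rate is $O((t/\kappa)^D)$. ∎

It remains to prove (3). The mean of an i.i.d. dataset fluctuates by about $\sqrt{D/m}$, which is too large for Lemma B.1 alone. However, it fluctuates in a random direction, with which any given certificate is unlikely to be aligned.

**Lemma B.2 (Removing the Conditioning).** *Suppose that $k\ge1$, $D\to\infty$ and $k\sqrt{D/m}\to0$. Then, uniformly over $a$ and all $k$-local events,*
$$N(a,I_D)^m(\mathcal E)\ge\Gamma_a(\mathcal E)-o(1).$$

*Proof.* By translation, take $a=0$. Put $\mu=\sqrt{D/m}$, which we may assume is at most $1$. Let $n=\lceil D^{1/4}\sqrt m\rceil$, so that $n^2/m\to\infty$ and $kn/m\to0$.

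Write an $N(0,I_D/m)$ vector as $rv$, where $v$ is uniform on the unit sphere and independent of $r\ge0$. Then $N(0,I_D)^m=\mathbb E\,\Gamma_{rv}$. Since $\mathbb P[r>2\mu]\to0$, it suffices to treat each fixed $r\le2\mu$, with uniform error terms.

Given $v$, let $\Pi_s$ be the mixture of $\Gamma_{(s+\eta)v}$ over $\eta\sim N(0,1/m)$. Under $\Pi_s$, the components $\xi_i=\langle z_i,v\rangle$ are i.i.d. $N(s,1)$. They are independent of the orthogonal components $z_i^\perp$, whose joint law does not depend on $s$. Also $\|z_i^\perp\|^2\sim(1-1/m)\chi^2_{D-1}$.

Draw $X\sim\Gamma_0$ independently of $v$, and edit it three times.

*First edit: from $\Gamma_0$ to $\Pi_0$.* Apply Lemma B.1 with $h=\eta v$ for a fresh $\eta\sim N(0,1/m)$. The result is within total variation $o(1)$ of $\Pi_0$.

*Second edit: from $\Pi_0$ to $\Pi_r$.* Let $U=\{z:\|z-rv/2\|^2\le4D\}$. Independently for each record in $U$, replace $\xi$ by $r-\xi$ with probability
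$$(1-e^{r\xi-r^2/2})_+\le r|\xi|+r^2/2.\tag{5}$$
This is the reflection coupling of $N(0,1)$ and $N(r,1)$, restricted to a set that the reflection preserves. Given the orthogonal components, an input from $\Pi_0$ yields independent components $\xi_i$, with density $\varphi(\xi-r)$ inside $U$ and $\varphi(\xi)$ outside it.

For $x=\xi-r/2$ and $r\le2$,
$$\big(\sqrt{\varphi(\xi)}-\sqrt{\varphi(\xi-r)}\big)^2=4e^{-r^2/8}\sinh^2(rx/4)\,\varphi(x)\le\tfrac14r^2x^2e^{|x|}\varphi(x).$$
The squared Hellinger distance of the output from $\Pi_r$ is therefore at most
$$\frac{mr^2}4\,\mathbb E\big[G^2e^{|G|}\mathbf 1\{G^2+\|z_1^\perp\|^2>4D\}\big]=O(D)\,\mathbb P[\chi_D^2>4D]^{1/2}=o(1).$$
Here $G\sim N(0,1)$ is independent of $z_1^\perp$, and we used Cauchy–Schwarz and the exponential decay of the $\chi^2$ tail.

*Third edit: from $\Pi_r$ to $\Gamma_{rv}$.* Apply Lemma B.1 with $h$ equal to $rv$ minus the current mean. Under $\Pi_r$, we have $\|h\|=|\eta|$, and given its mean $a'$ the dataset has law $\Gamma_{a'}$. The error is again $o(1)$.

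Total variation does not increase under an edit. Hence, given $v$, the final dataset $Y$ is within $o(1)$ of $\Gamma_{rv}$.

Now fix $X$ and a set $J$ with $|J|\le k$, leaving $v$ random. The first and third edits touch $J$ with total probability at most $2kn/m$. A record left unchanged by the first edit can be changed by the second only if $X_i\in U$, which requires $\|X_i\|\le3\sqrt D$. For such a record,
$$\mathbb E_v|\langle X_i,v\rangle|\le\|X_i\|/\sqrt D\le3.$$
By (5), the second edit changes it with probability at most $3r+r^2/2\le8\mu$. Thus
$$\mathbb P[Y_J=X_J\mid X]\ge1-2kn/m-8k\mu=1-o(1),$$
and Lemma 2.2 completes the proof. ∎
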